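\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tractable Structure Learning in Loopy Nonlinear Flow Networks with Regular One-Sided Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In power, gas and water networks, the flow on an edge is a monotonic and often nonlinear function of the difference of two nodal potentials. If the network is radial and the injections are independent, its structure can be learned from potentials alone, without knowing these functions. This paper treats networks with arbitrary loops, with losses and with dependent loads. Independence is replaced by a one-sided condition: the loads, measured from unknown base levels, are nonnegative, and their joint density is positive on the orthant and obeys local bounds on its logarithmic derivatives. The unknown flow functions are either smooth or lossless power laws, such as the Weymouth law. We show that the boundary of the support of the potentials displays the balance equation of each node separately, and that a multiplicative-weights rule learns this boundary. When the degrees, flow magnitudes and regularity constants are bounded, the algorithm recovers an $n$-node network exactly from $O(\log n)$ independent samples, which is the optimal order. It runs in time quasi-linear in the number of candidate edges and tolerates measurement errors below a threshold independent of $n$. For smooth flow functions and gamma-like loads, the sample size is also polynomial in the degree and the flow magnitudes. Without the one-sided condition, dependent loads can hide the structure completely.
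\end{abstract}

\section{Introduction}
Power grids, gas pipelines and water mains move a commodity from nodes of high potential to nodes of low potential. Voltages and pressures are comparatively easy to record, whereas the status of switches and valves, the friction laws of the edges and the consumption of the users are often unknown. Operators and privacy analysts thus share a question: can the operational edges be found efficiently from nodal potentials alone?

Deka, Backhaus and Chertkov \cite{DBC} answered this for lossless radial networks with independent injections. For any monotonic flow functions, the operational tree is the minimum spanning tree when node pairs are weighted by the variance of their potential difference. They left open loopy networks, lossy flows, and the sample complexity under measurement noise.

Loops defeat the variance ordering. On a symmetric cycle $0,1,2,3$ that is fed at node $0$ and has a strongly fluctuating load at node $2$, the closest pair is the non-edge $(13)$. Loops also obstruct graphical-model methods. With nonlinear flows, the density of the potentials contains a sum over all spanning trees, which in general couples distant nodes.

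We use a different physical feature. A consumer does not draw less than its base load, and a producer does not exceed its capacity. Raising the potential of one node, with all other potentials fixed, moves load from that node to its neighbors. Hence the only such limit that can stop the rise is the node's own. \emph{The largest potential that a node can have, given all the others, is a function of exactly its neighbors.} We show that this function can be learned efficiently, even though no sample comes labeled as lying near it.

\subsection{Prior Work}
Guarantees for learning loopy networks from potentials have concerned linear flow models; see the survey \cite{DKC}. The signs of the inverse covariance matrix identify triangle-free grids when the injections are uncorrelated, and this tolerates small noise and weak correlations \cite{DTCS}. A penalized likelihood recovers a linear network of degree $d$ from $O(d^2\log n)$ samples, given the injection covariance and an incoherence condition \cite{RAD}. Closest in spirit is \cite{DDMS}, which finds the neighbors of a node with identically zero injection by linear regression. In our setting every injection fluctuates, the balance equations are nonlinear, and the samples in which a given load is small are not known. Monotonicity of loopy nonlinear networks was developed for robust optimization in \cite{VMC}. Our Lemma~\ref{lem:max} is a standard maximum principle of this kind.

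Several ideas come from other areas. Support constraints identify linear mixtures in nonnegative and bounded component analysis \cite{Plumbley,Cruces}. Regression with one-sided errors is the subject of frontier estimation \cite{AC} and of quantile regression at extreme levels \cite{KB,Chern}. Klivans and Meka \cite{KM}, building on \cite{KS}, learn Markov random fields node by node through the regret bound of the Hedge algorithm \cite{FS}, and we follow their regret and martingale scheme. Our update differs from theirs in using a quantile label and in evaluating the features on the current estimate of the boundary instead of at the sample.

\subsection{Contribution of This Work}
Our main result, Theorem~\ref{thm:main}, addresses the three questions of \cite{DBC} together, for one-sided loads with a regular joint density (Assumption~2) and smooth or power-law edges (Assumption~1). The graph may contain any loops, including triangles. Smooth edges may be lossy, and the loads may share hidden causes such as weather. The algorithm is given only potential samples and bounds on the constants in the assumptions.

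For a fixed degree bound and fixed constants, which include a bound on the edge flows, $O(\log n)$ samples suffice, even with measurement errors of a small fixed size. This order is optimal. The running time is quasi-linear in the number of candidate edges, as for the radial algorithm of \cite{DBC}. For smooth edges and gamma-like loads, the dependence on the degree and on the flow bound is polynomial. To our knowledge this is the first efficient exact guarantee for loopy networks with unknown nonlinear flows.

The result does not contain that of \cite{DBC}, which allows any independent injections on a tree. In particular, untruncated Gaussian loads are not covered. Theorem~\ref{thm:limits} shows that the one-sided condition cannot simply be dropped once loads are dependent. Our constants are large and have not been optimized.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:trends} shows that the boundary of the support determines the graph and is visible in samples. Section~\ref{sec:algo} gives the algorithm, its analysis and some extensions. Section~\ref{sec:limits} contains the two negative results, and Section~\ref{sec:concl} concludes.

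\section{Flow Models for Loopy Networks}
\label{sec:model}
\textbf{Loopy Structure}: The nodes are $0,1,\dots,n$. Node $0$ is the reference and has potential $\pi_0=0$. A set $\mathcal E$ of permissible edges is given, and it may consist of all pairs. The unknown operational edges form a connected spanning subgraph of $\mathcal E$, in which $N(a)$ is the set of neighbors of $a$. Every node $a\ne0$ has $|N(a)|\le d$. The degree of the reference node is unrestricted, so it can stand for many supply points. An \emph{arc} is an ordered pair $(a,b)$ with $a\ne0$ and $b\in N(a)$.

\textbf{Flow Models}: Each arc has an increasing bijection $h_{ab}:\mathbb R\to\mathbb R$ with inverse $g_{ab}$. The flow leaving $a$ toward $b$, the injection at $a$ and the load at $a$ are
\begin{equation}
f_{ab}=h_{ab}(\pi_a-\pi_b),\qquad P_a=\sum_{b\in N(a)}f_{ab},\qquad D_a=c_a-P_a .
\end{equation}
The unknown constant $c_a$ is the largest injection that node $a$ can make. We call $\pi_a-\pi_b$ the \emph{drop} on the arc. An edge is lossless if $f_{ba}=-f_{ab}$ in every state, a condition that is void for edges at node $0$. The state $\pi$ is random. Fix constants $R\ge2$ and $B\ge1$.

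\textbf{Assumption 1:} On every arc $g_{ab}$ is $C^1$, and for all real $f,r$ and $0\le s\le1$,
\begin{equation}
|g_{ab}(0)|\le R,\quad g_{ab}'(f)\le R(1+|f|),\quad h_{ab}(r+s)-h_{ab}(r)\le R\sqrt s,\quad \E f_{ab}^2\le R^2 .
\label{eq:scale}
\end{equation}
Every edge is of one of the following two types.
\begin{itemize}
\item \emph{Smooth.} On each of its arcs, $g_{ab}'>0$ and $\log g_{ab}'$ is $B$-Lipschitz. If $b\ne0$, then also $h_{ba}'(-r)\le B\,h_{ab}'(r)$ for all $r$.
\item \emph{Power law.} The edge is lossless, and $g_{ab}(f)=\beta_{ab}+\alpha_{ab}f|f|^{\gamma_{ab}-1}$ with $\alpha_{ab}>0$ and $1<\gamma_{ab}\le2$.
\end{itemize}

\textbf{Power Grids}: The linear edges of the DC power flow model are smooth. So is a lossy edge with $h_{ab}(r)=h_{ba}(r)=wr+q(r)$, where $q\ge0$ is even, $|q'|\le w/2$ and $q''$ is bounded. Its loss is $2q(r)$.

\textbf{Gas and Water Networks}: The Weymouth law with an additive compressor boost, as used in \cite{DBC}, is a power law with exponent $2$. The Hazen--Williams law has exponent $1.852$. A friction law $\alpha_1f+\alpha_2f|f|$ with $\alpha_1,\alpha_2>0$ is smooth.

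\textbf{Assumption 2:} The load vector $D$ has a density $\rho$ that is positive and $C^1$ on $(0,\infty)^n$ and zero elsewhere, and $\E D_a^2\le R^2$. There is a nondecreasing function $\ell:[1,\infty)\to[1,\infty)$ such that, for all $a$, all $Y\ge1$ and all values of the other loads,
\begin{equation}
\partial_a\log\rho\ge-\ell(Y)\ \text{ if }D_a\le Y,\qquad
\partial_a\log\rho\le\ell(Y)\Big(1+\frac1{D_a}\Big)\ \text{ if }\frac1Y\le D_a\le Y.
\label{eq:load}
\end{equation}
The loads are \emph{gamma-like} if moreover $\ell\equiv B$ and $\Prob(D_a>Y)\le Be^{-Y/B}$ for all $a$ and $Y\ge0$.

Independent lognormal loads satisfy Assumption~2. So do Gaussian loads truncated at zero, and Weibull or gamma loads of shape at least one, provided in each case that the parameters lie in a fixed compact range. Gamma loads of this kind are gamma-like. The assumption is preserved by mixtures, because the logarithmic derivative of a mixture is an average of those of its components. The parameters of all the loads may therefore depend on a common hidden variable of any dimension.

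\textbf{Definition 1:} A positive number is \emph{controlled} if it is chosen as a function of $d,R,B,\ell$ only and, when the loads are gamma-like, lies between $(dR)^{-C}$ and $(dR)^{C}$. Here $C$ depends only on $B$ if all edges are smooth, and only on $B$ and $d$ otherwise.

The learner knows $d,R,B,\ell$ and which of these cases applies. Sums, products and fixed powers of controlled numbers are controlled, as are the values of $\ell$ at controlled arguments. We write $\one_S$ for the indicator vector of a set $S$ of nodes, $v^+=\max(v,0)$ and $v^-=\max(-v,0)$.

\section{Trends in the Frontier of Potentials in Loopy Networks}
\label{sec:trends}
We begin with a maximum principle.

\begin{lemma}\label{lem:max}
Let two states $\pi,\pi'$ have equal loads at all non-reference nodes outside a set $S$. Then $\pi'-\pi$ attains its maximum and its minimum in $S\cup\{0\}$. In particular, $\pi\mapsto D$ is injective.
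\end{lemma}
\begin{proof}
Suppose the maximum is attained at $a\notin S\cup\{0\}$. No flow out of $a$ decreases, and their sum is unchanged. So none of them changes, and every neighbor of $a$ also attains the maximum. By connectivity this argument reaches $S\cup\{0\}$. The minimum is treated in the same way. Taking $S=\emptyset$ gives injectivity.
\end{proof}

Fix $a\ne0$ and write $\pi=(t,x)$, where $t=\pi_a$ and $x$ lists all other potentials, including $x_0=0$. Put
\[
\Phi(t,x)=\sum_{b\in N(a)}h_{ab}(t-x_b)-c_a=-D_a .
\]
The \emph{frontier} of node $a$ is the unique solution $t=\Gamma(x)$ of $\Phi(t,x)=0$. The next result needs neither of the two assumptions.

\begin{theorem}\label{thm:ident}
Among networks with arbitrary increasing bijections $h_{ab}$ and load distributions with support $[0,\infty)^n$, the distribution of $\pi$ determines the operational edges.
\end{theorem}
\begin{proof}
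The map $\pi\mapsto D$ is continuous and injective, hence open by invariance of domain. Therefore the support of $\pi$ is $\mathcal K=\{\pi:D(\pi)\ge0\}$, and it has an interior point. Let $(t,x)\in\mathcal K$. Raising $t$ lowers $D_a$ and lowers no other load. Thus
\[
\Gamma(x)=\max\{t':(t',x)\in\mathcal K\},
\]
and $\mathcal K$ determines $\Gamma$ on an open set. For $b\ne0$, the function $\Gamma$ is strictly increasing in $x_b$ if $b\in N(a)$, and constant in $x_b$ otherwise. Raising all non-reference coordinates of $x$ by a small $s>0$ raises $\Gamma$ by exactly $s$ if and only if $0\notin N(a)$.
\end{proof}

From now on Assumptions~1 and~2 are in force. We must show that samples come near the frontier above most values of $x$, with a probability that does not decay with $n$.

By \eqref{eq:load}, raising a load from a value in $(0,Y]$ by $v\le1$ multiplies $\rho$ by at least $e^{-\ell(Y+1)v}$. Integrating over $0\le v\le1/\ell(Y+1)$ bounds the conditional densities, given all remaining loads:
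\begin{equation}
\text{one load: at most }2\ell(Y+1)\text{ on }(0,Y];\qquad
\text{two loads: at most }4\ell(Y+1)^2\text{ on }(0,Y]^2 .
\label{eq:dens}
\end{equation}
A power law has infinite conductance at zero flow. The following lemma, proved in the Appendix, keeps the state away from this singularity.

\begin{lemma}\label{lem:small}
On every arc $\Prob(f_{ab}=0)=0$. For every controlled $\epsilon$ there is a controlled $\varphi$ such that $\Prob(|f_{ab}|\le\varphi)\le\epsilon$ on every arc.
\end{lemma}

Off the hyperplanes where some flow vanishes, $\pi\mapsto D$ is $C^1$. The matrix $\partial P/\partial\pi$ is a reduced directed Laplacian with arc weights $1/g'_{ab}(f_{ab})$. By Lemmas~\ref{lem:max} and~\ref{lem:small} and the directed matrix-tree theorem \cite{Tutte}, $\pi$ has density
\[
p(\pi)=\rho(D(\pi))\,J(\pi),\qquad J(\pi)=\sum_{\mathcal T}\ \prod_{(a,b)\in\mathcal T}\frac1{g_{ab}'(f_{ab})},
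\]
where $\mathcal T$ runs over the spanning trees oriented toward node $0$.

Although $J$ depends on the whole network, a local move changes it by a local factor. Suppose each arc flow changes from $f$ at $\pi$ to $f+\Delta f$ at $\pi'$. All terms of $J$ are positive and contain each arc at most once, so Assumption~1 gives
\begin{equation}
\frac{J(\pi')}{J(\pi)}\ \ge\prod_{\text{smooth arcs}}e^{-B|\Delta f|}\prod_{\text{power-law arcs}}\Big(1+\frac{|\Delta f|}{|f|}\Big)^{-1}.
\label{eq:jac}
\end{equation}
Statements about densities below hold almost everywhere.

\begin{theorem}\label{thm:visible}
Under Assumptions~1 and~2, for every controlled $\epsilon\le1$ there is a controlled $\tau\le1/4$ with the following property. Each node $a\ne0$ has a function $Q(x)\ge0$ such that
\[
\Prob\big(D_a\le Q(x)\mid x\big)\ge2\tau\ \text{ almost surely},\qquad \E\,Q(x)\le\epsilon .
\]
\end{theorem}
\begin{proof}
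Put $\eta=\epsilon/2$ and $\epsilon'=\epsilon^2/(32R^2)$. Let $\mathcal G$ be the event that the loads at $a$ and at its non-reference neighbors are at most $Y$, and that $\varphi\le|f_{ab}|\le\Lambda$ for all $b\in N(a)$. By the second-moment bounds and Lemma~\ref{lem:small}, there are controlled $Y\ge1$, $\Lambda$ and $\varphi$ with $\Prob(\mathcal G)\ge1-\epsilon'$. For gamma-like loads we take $Y=B\log(3(d+1)B/\epsilon')$, so that $e^Y$ is controlled as well.

Fix $x$ and consider
\[
T=\{t:(t,x)\in\mathcal G,\ D_a(t,x)>\eta\},\qquad I=\{t':\eta/2\le D_a(t',x)\le\eta\}.
\]
Take $t\in T$ with $p(t,x)>0$, and $t'\in I$. Then $t'>t$. In moving from $t$ to $t'$, the flows out of $a$ rise by at most $Y$ in total. The flows on the reverse arcs fall by at most $BY$ in total, and the loads of the neighbors rise by the same amounts. No other flow or load changes, apart from $D_a$, which falls but stays at least $\eta/2$.

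Let $\ell_*=\ell((1+B)Y+2/\eta)$. By \eqref{eq:load}, raising the neighbors' loads lowers $\log\rho$ by at most $\ell_*BY$. Lowering $D_a$ lowers it by at most $\ell_*(Y+\log(2Y/\eta))$. Together with \eqref{eq:jac}, this gives
\begin{equation}
p(t',x)\ge A\,p(t,x),\qquad
A=e^{-(1+B)(\ell_*+B)Y}\Big(\frac{\eta}{2Y}\Big)^{\ell_*}\Big(1+\frac Y\varphi\Big)^{-2d}.
\label{eq:lift}
\end{equation}
The last factor is omitted if all edges are smooth. In every case $A$ is controlled.

By \eqref{eq:scale}, the Lebesgue measures of the two sets satisfy $|T|\le2\Lambda R(1+\Lambda)$ and $|I|\ge(\eta/(2dR))^2$. Integrating \eqref{eq:lift} over $T\times I$ yields
\[
\Prob(\pi_a\in I\mid x)\ge\kappa\,\Prob(\pi_a\in T\mid x),\qquad
\kappa=\frac{A\,(\eta/(2dR))^2}{2\Lambda R(1+\Lambda)} .
\]
Hence $\Prob(\mathcal G\mid x)\le(1+1/\kappa)\,\Prob(D_a\le\eta\mid x)$.

Set $\tau=\kappa/(4+4\kappa)$. Let $Q(x)=\eta$ if $\Prob(\mathcal G\mid x)\ge1/2$, and $Q(x)=2\E[D_a\mid x]$ otherwise. The conditional bound has just been shown in the first case, and it follows from Markov's inequality in the second. The second case has probability at most $2\epsilon'$. By Cauchy--Schwarz, $\E Q\le\eta+2R\sqrt{2\epsilon'}=\epsilon$.
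\end{proof}

To find the neighbors we will evaluate the learned frontier at slightly shifted points. The next lemma shows that such points are still typical.

\begin{lemma}\label{lem:shift}
There is a controlled $s\le1$ such that, for every set $S$ of at most $d$ non-reference nodes and every Borel set $\mathcal A$,
\[
\Prob(\pi+s\one_S\in\mathcal A)\le2\,\Prob(\pi\in\mathcal A)+0.01 .
\]
\end{lemma}
\begin{proof}
The shift changes at most $2d^2$ arc flows, each by at most $R\sqrt s$. So it changes at most $2d^2$ loads, by at most $2d^2R\sqrt s$ in total. Choose controlled $Y\ge1$ and $\varphi$ such that, with probability at least $0.99$, these loads lie in $[1/Y,Y]$ and these flows exceed $\varphi$ in absolute value. This is possible by \eqref{eq:dens}, the second-moment bounds and Lemma~\ref{lem:small}. Define $s$ by
\[
2d^2R\sqrt s\,\big[\ell(2Y)(1+2Y)+B+1/\varphi\big]=1/2 .
\]
On the event above, the affected loads stay in $[1/(2Y),2Y]$, where the corresponding derivatives of $\log\rho$ are at most $\ell(2Y)(1+2Y)$ in absolute value. With \eqref{eq:jac} we get $p(\pi+s\one_S)\ge e^{-1/2}p(\pi)\ge p(\pi)/2$ on that event. Now integrate over the states in the event for which $\pi+s\one_S\in\mathcal A$.
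\end{proof}

\section{Structure Learning with Noisy Observation}
\label{sec:algo}
We observe $\tilde\pi^1,\dots,\tilde\pi^m$, where $\tilde\pi^k$ is a measurement of a state $\pi^k$ distributed as $\pi$, and $\tilde\pi^k_0=0$. The pairs $(\pi^k,\tilde\pi^k)$ are independent. The error in a sample may be biased and may depend on that sample in any way.

\textbf{Parameters}: Take $s$ from Lemma~\ref{lem:shift} and set
\[
\lambda=\frac1{R(1+22dR)},\qquad \theta=\frac13\Big(\frac{\lambda s}{4dR}\Big)^2,\qquad \epsilon=\frac{\lambda\theta}{600}.
\]
Take $\tau$ from Theorem~\ref{thm:visible} for this $\epsilon$, and set
\[
Z=\frac{dR^2}{\tau\epsilon},\qquad \mu=\Big(\frac{\tau\epsilon}{4dR}\Big)^2,\qquad
U=\mu\Big\lceil\frac{R+RZ(1+Z)}{\mu}\Big\rceil,\qquad W=11dRU .
\]
All these numbers are controlled. Note that $Z\ge22dR$ and $\mu\le\theta/2$.

\textbf{Candidate Frontiers}: Fix $a\ne0$. Its \emph{features} $\psi_1,\dots,\psi_L$ are the constants $+1$ and $-1$, together with the ramps
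\[
\min\Big\{1,\Big(\frac{t-x_b}{\mu}-j\Big)^+\Big\},\qquad (ab)\in\mathcal E,\quad j\in\mathbb Z,\quad -U\le j\mu<U .
\]
They extend to $t=\pm\infty$ by their limits. A probability vector $u_k$ on the features defines
\[
F_k(t,x)=\sum_iu_{k,i}\psi_i(t,x),\qquad G_k(x)=\sup\{t\in\mathbb R:F_k(t,x)\le0\}\in[-\infty,\infty].
\]
The function $G_k$ is nondecreasing in $x$ and commutes with adding a constant to all coordinates, $x_0$ included. Hence it is either identically $+\infty$, identically $-\infty$, or finite with
\begin{equation}
|G_k(x)-G_k(x')|\le\|x-x'\|_\infty .
\label{eq:lip}
\end{equation}

\textbf{Algorithm 1:} A sample above the candidate frontier pushes it up strongly, and a sample below pushes it down gently. In both cases the push is applied at the point $z_k$ of the candidate itself. Each round also votes on whether raising the potential of another node raises the frontier. If $G_k$ is infinite, round $k$ votes for no edge.

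\begin{algorithm}
\caption{Neighbors of node $a$ from potential measurements}
\textbf{Input:} Samples $\tilde\pi^k=(\tilde t^k,\tilde x^k)$ for $k=1,\dots,m$, and permissible edges $\mathcal E$.\\
\textbf{Output:} An estimate of $N(a)$.
\begin{algorithmic}[1]
\State Let $u_1$ be uniform and $\omega=\tau\sqrt{2\log L/m}$.
\For{$k=1,\dots,m$}
\State Vote for each $b\ne0$ with $(ab)\in\mathcal E$ and $G_k(\tilde x^k+s\one_{\{b\}})-G_k(\tilde x^k)\ge2\theta$.
\State Let $V_k=1$ if $\tilde t^k>G_k(\tilde x^k)$, and $V_k=0$ otherwise.
\State Set $y_k=1-V_k/\tau$ and $z_k=(G_k(\tilde x^k),\tilde x^k)$.
\State Set $u_{k+1,i}\propto u_{k,i}\exp(\omega\,y_k\,\psi_i(z_k))$.
\EndFor
\State Let $\hat S$ be the set of nodes with more than $m/2$ votes.
\State If $(a0)\in\mathcal E$, replay the rounds, voting for node $0$ when $G_k(\tilde x^k+s\one_{\hat S})-G_k(\tilde x^k)<s-2\theta$.
\State Return $\hat S$, with node $0$ added if it has more than $m/2$ votes.
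\end{algorithmic}
\end{algorithm}

For the analysis, let $H(t,x)$ be $\Phi(t,x)$ with every drop $t-x_b$ clipped to $[-U,U]$. We measure the error of round $k$ by the imbalance that remains at the candidate frontier,
\[
\mathrm{err}_k=\E_k\big|H\big(G_k(x^k),x^k\big)\big| .
\]
Here $\E_k$ is conditional on the first $k-1$ sample pairs, which determine $G_k$.

\begin{theorem}\label{thm:frontier}
Let Assumptions~1 and~2 hold, and let $\|\tilde\pi^k-\pi^k\|_\infty\le\mu/2$ for all $k$. If $\delta'\in(0,1)$ and $m\ge4(W/(\tau\epsilon))^2\log(L/\delta')$, then with probability at least $1-\delta'$,
\[
\frac1m\sum_{k=1}^m\mathrm{err}_k\le5\epsilon .
\]
\end{theorem}
\begin{proof}
Let $H^*$ be obtained from $H$ by replacing each $h_{ab}$ with its linear interpolant on the grid $\mu\mathbb Z$. Then $|H^*-H|\le dR\sqrt\mu$. By \eqref{eq:scale}, $|h_{ab}|\le R(U+R+1)\le3RU$ on $[-U,U]$, and $|c_a|=|\E P_a+\E D_a|\le2dR$. So $H^*$ is a constant of absolute value at most $5dRU$ plus a nonnegative combination of ramps of total weight at most $6dRU$. Splitting any unused weight equally between the features $\pm1$, we can write
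\[
H^*=W\sum_iu_i^*\psi_i
\]
for a probability vector $u^*$. We bound $\sum_ky_kH^*(z_k)$ from both sides.

\textbf{Upper bound}: Every round has $y_kF_k(z_k)\le0$. Indeed, $F_k(z_k)=0$ if $G_k$ is finite. If $G_k=+\infty$, then $y_k=1$ and $F_k\le0$. If $G_k=-\infty$, then $y_k<0$ and $F_k>0$.

We use the regret bound for Hedge \cite[Theorem~2.2]{CBL}. For any sequence of $m$ gain vectors in $[-1/\tau,1/\tau]^L$, exponential weights with rate $\omega$ fall short of every fixed probability vector by at most $\tau^{-1}\sqrt{2m\log L}$ in total gain. Applied to the gains $y_k\psi_i(z_k)$, it gives
\begin{equation}
\sum_ky_kH^*(z_k)\le\frac W\tau\sqrt{2m\log L}.
\label{eq:upper}
\end{equation}

\textbf{Lower bound}: Fix a round and omit the index $k$. Write $\pi=(t,x)$ for the true state, and put
\[
v=H(G(x),x),\qquad \xi=|H(\pi)+D_a|,\qquad \zeta=2dR\sqrt\mu=\tau\epsilon/2 .
\]
A flow with $|f_{ab}|\le Z$ is unaffected by clipping. Any other flow is replaced by a value between $0$ and $f_{ab}$. Hence $\E\xi\le dR^2/Z=\tau\epsilon$.

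By \eqref{eq:lip}, the measurement error moves each drop at $z$ by at most $\mu$. It also moves $t-G(x)$ by at most $\mu$. Since $H$ is nondecreasing in $t$, \eqref{eq:scale} gives
\begin{equation}
|H^*(z)-v|\le\zeta,\qquad V=1\ \Rightarrow\ H(\pi)\ge v-\zeta,\qquad V=0\ \Rightarrow\ H(\pi)\le v+\zeta .
\label{eq:sandwich}
\end{equation}
These relations hold for infinite $G$ too, because $H(\pm\infty,x)$ does not depend on $x$. With $Q=Q(x)$ from Theorem~\ref{thm:visible}, we claim that
\begin{equation}
-Vv\ \ge\ \one\{D_a\le Q\}\,(v^--Q)^+-\xi-\zeta .
\label{eq:point}
\end{equation}

\textbf{Case 1}: $V=1$ and $v\ge0$. By \eqref{eq:sandwich} and $D_a\ge0$, we have $v\le H(\pi)+\zeta\le\xi+\zeta$. This is \eqref{eq:point}.

\textbf{Case 2}: $V=1$ and $v<0$. The left side equals $v^-$, which is at least the right side.

\textbf{Case 3}: $V=0$. By \eqref{eq:sandwich}, $v^-\le D_a+\xi+\zeta$. So the right side is at most zero, and the left side is zero.

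This proves \eqref{eq:point}. Given the past and $x$, the numbers $v$ and $Q$ are fixed, and $D_a\le Q$ has probability at least $2\tau$. Since $y=1-V/\tau$ and $v+2v^-=|v|$,
\[
\E_k[yv\mid x]\ \ge\ v+2(v^--Q)-\frac{\E[\xi\mid x]+\zeta}{\tau}\ =\ |v|-2Q-\frac{\E[\xi\mid x]+\zeta}{\tau}.
\]
Average over $x$, and use $|y|\le1/\tau$ with the first part of \eqref{eq:sandwich}:
\begin{equation}
\E_k\big[y_kH^*(z_k)\big]\ \ge\ \mathrm{err}_k-2\epsilon-\frac{\tau\epsilon+2\zeta}{\tau}\ =\ \mathrm{err}_k-4\epsilon .
\label{eq:lower}
\end{equation}

Finally, $|y_kH^*(z_k)|\le W/\tau$. By \eqref{eq:upper}, \eqref{eq:lower} and the Azuma--Hoeffding inequality, with probability at least $1-\delta'$,
\[
\frac1m\sum_k\mathrm{err}_k\le4\epsilon+\frac W\tau\sqrt{\frac2m}\Big(\sqrt{\log L}+\sqrt{\log(1/\delta')}\Big)\le5\epsilon .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
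Let Assumptions~1 and~2 hold. There is a number $M=M(d,R,B,\ell)$ such that the following is true for all $n$ and all $\delta\in(0,1/2)$. Given
\[
m=\lceil M\log(n/\delta)\rceil
\]
independent samples with $\|\tilde\pi^k-\pi^k\|_\infty\le1/M$, Algorithm~1, run at every non-reference node, returns exactly the operational edges with probability at least $1-\delta$. It uses $O(M^2|\mathcal E|\log^2(n/\delta))$ operations on real numbers.

If the loads are gamma-like, then $M\le(dR)^C$. The exponent $C$ depends only on $B$ if all edges are smooth, and only on $B$ and $d$ otherwise.
\end{theorem}
\begin{proof}
Let $\delta'=\delta/(2n^2)$. Since $L\le2+2nU/\mu$, there is a controlled $M\ge(2U/\mu)^2$ for which the hypotheses of Theorem~\ref{thm:frontier} hold at every node and $e^{-2m/9}\le\delta'$.

Fix $a$. Call a state $(t,x)$ \emph{typical} if $0\le D_a\le10R$ and $|f_{ab}|\le10dR$ for all $b\in N(a)$. This has probability at least $0.98$. For a typical state, the flows out of $a$ at the point $(\Gamma(x),x)$ are at most $20dR$ in absolute value. They remain at most $22dR$ as long as each drop stays within $2$ of its value at that point. In this range $H=\Phi$, and each $h_{ab}$ increases at rate at least $\lambda$.

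For a typical state, consider the increment $\Delta_S=\Gamma(x+s\one_S)-\Gamma(x)$, which lies in $[0,s]$. Our choice of $\theta$ gives $dR\sqrt{3\theta}=\lambda s/4<\lambda(s-3\theta)$.

\textbf{Case 1}: $S=\{b\}$ with $b\ne0,a$. If $b\notin N(a)$, then $\Delta_S=0$. If $b\in N(a)$, then
\[
\Phi(\Gamma(x)+3\theta,\,x+s\one_S)\le dR\sqrt{3\theta}-\lambda(s-3\theta)<0,
\]
so $\Delta_S>3\theta$.

\textbf{Case 2}: $S=N(a)\setminus\{0\}$. If $0\notin N(a)$, then $\Delta_S=s$. If $0\in N(a)$, then
\[
\Phi(\Gamma(x)+s-3\theta,\,x+s\one_S)\ge\lambda(s-3\theta)-dR\sqrt{3\theta}>0,
\]
so $\Delta_S<s-3\theta$.

In both cases, a vote based on $S$ is correct whenever the measured increment is within $\theta$ of $\Delta_S$.

Let $x'$ be $x$ or $x+s\one_S$. The points $(t',x')$ with $|t'-\Gamma(x')|\le1$ lie in the range described above. By monotonicity of $H$,
\[
|H(t',x')|\ge\lambda\min\{1,|t'-\Gamma(x')|\}\qquad\text{for all }t'\in[-\infty,\infty].
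\]
Suppose that $|H(G_k(x'),x')|\le\lambda\theta/4$ for both choices of $x'$. Then $|G_k(x')-\Gamma(x')|\le\theta/4$ for both. By \eqref{eq:lip}, the measurement error changes each of the two values of $G_k$ by at most $\mu/2\le\theta/4$. So the vote is correct.

We apply Markov's inequality at $x$, and Lemma~\ref{lem:shift} at $x+s\one_S$. Given the past, the vote of round $k$ is wrong with probability at most
\[
0.02+\frac{4\,\mathrm{err}_k}{\lambda\theta}+\Big(\frac{8\,\mathrm{err}_k}{\lambda\theta}+0.01\Big).
\]
On the event of Theorem~\ref{thm:frontier}, these bounds average to at most $0.03+60\epsilon/(\lambda\theta)=0.13$. By the Azuma--Hoeffding inequality, the fraction of wrong votes exceeds the average of their conditional probabilities by more than $1/3$ with probability at most $e^{-2m/9}\le\delta'$. Outside these two exceptional events, the majority is correct.

Each node has at most $n$ tests and one event from Theorem~\ref{thm:frontier}. The total failure probability is thus at most $n(n+1)\delta'\le\delta$. When nothing fails, $\hat S=N(a)\setminus\{0\}$, so the replay performs exactly the test of Case~2.

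It remains to count operations. The function $F_k(\cdot,\tilde x^k)$ is piecewise linear with $O(L)$ breakpoints, so sorting them gives $G_k(\tilde x^k)$ in $O(L\log L)$ steps. The vote for $b$ is the condition $F_k(G_k(\tilde x^k)+2\theta,\tilde x^k+s\one_{\{b\}})\le0$. This sum differs from the unshifted one only in the ramps of $b$, so all the votes of a round cost $O(L)$. The replay has the same order of cost. Summing over nodes and rounds gives $O(m|\mathcal E|(U/\mu)\log(nU/\mu))$, which is within the stated bound.
\end{proof}

\textbf{Algorithm Complexity:} The logarithmic sample size requires $R$ to stay bounded, which is the situation of a growing network whose individual lines carry bounded flows. If a single line supplies all the consumers, then $R$ grows with $n$. The guarantee is still polynomial in the following setting. Let all edges be smooth and lossless with $g_{ab}(0)=0$, and let the loads be gamma-like. Suppose that $B$, the numbers $|c_a|$ and the constants in the first three bounds of \eqref{eq:scale} are bounded independently of $n$. Flow runs from higher to lower potential, so it is acyclic and $|f_{ab}|\le\sum_{c\ne0}|P_c|$. We may then take $R=O(n)$ and $d=n$. Every such network, however dense, is learned with polynomially many samples in polynomial time.

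Three extensions follow directly.

\textbf{Extension to Bounded Loads}: The proofs leading to Theorem~\ref{thm:main} apply \eqref{eq:load} only to loads below a controlled level. After enlarging $M$ to exceed that level, the theorem also holds when the orthant in Assumption~2 is replaced by a box $\prod_a(0,K_a)$ with all $K_a\ge M$.

\textbf{Extension to Gaussian Noise}: Centered Gaussian errors of standard deviation at most $1/(M\sqrt{2\log(2nm/\delta)})$ all lie in $[-1/M,1/M]$, except with probability $\delta$. Comparing with clipped errors shows that the algorithm then succeeds with probability at least $1-2\delta$.

\textbf{Learning Individual Loads}: For linear edges $h_{ab}(r)=w_{ab}r$, we have $\Gamma(x)-\pi_a=D_a/\sum_bw_{ab}$. An observer who knows the frontier of a node therefore knows its load in each sample, up to one constant factor. This bears on the privacy of potential measurements.

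\section{Limits on Learning}
\label{sec:limits}
Two families of linear networks show that the order $\log n$ cannot be improved and that the one-sided condition cannot be dropped. In both, all pairs are permissible, every edge has $h_{ab}(r)=r$, all $c_a$ vanish, and every node is joined to the reference node.

\begin{theorem}\label{thm:limits}
(a) Let $n$ be even. Suppose a method recovers, with probability at least $1/2$, every network that satisfies Assumptions~1 and~2 with $d=R=2$, $B=1$ and gamma-like loads. Then it needs $m\ge\log_3(n/(2e))-1$ samples, even without noise.

(b) There is one distribution of $\pi$ that arises for every graph on the non-reference nodes, each time from a load density that is positive on $\mathbb R^n$ and satisfies $|\partial_a\log\rho|\le1$ for all $a$.
\end{theorem}
\begin{proof}
(a) Join the non-reference nodes by a perfect matching, and take independent exponential loads of mean one. Both assumptions hold with the stated constants. Here $J=3^{n/2}$ and $\sum_aD_a=-\sum_a\pi_a$, and all non-reference potentials are negative. So for every matching $p\le3^{n/2}p_0$, where $p_0(\pi)=\exp(\sum_a\pi_a)$ is a probability density on the negative orthant. The success probabilities, summed over all matchings, are therefore at most $3^{nm/2}$. There are at least $(n/2)!\ge(n/(2e))^{n/2}$ matchings. Thus $3^{nm/2}\ge\frac12(n/(2e))^{n/2}$, which gives the bound.

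(b) Let the $\pi_a$ be independent with density proportional to $1/\cosh$. If the graph on the non-reference nodes has Laplacian $\mathcal L$, then $D=-(\mathrm{Id}+\mathcal L)\pi$. The matrix $(\mathrm{Id}+\mathcal L)^{-1}$ is symmetric and nonnegative, and its rows sum to one. Hence
\[
|\partial_a\log\rho|=\Big|\sum_b\big[(\mathrm{Id}+\mathcal L)^{-1}\big]_{ab}\tanh\pi_b\Big|\le1 .\qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec:concl}
In a radial network with independent injections, monotonicity orders the variances of potential differences. In a loopy network with one-sided loads, it makes the upper boundary of each potential a function of that node's neighbors. Under Assumptions~1 and~2 with fixed constants and degree bound, this boundary yields the exact structure from an optimal order of samples in quasi-linear time, in the presence of losses, dependent loads and small measurement errors.

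Several cases remain open: loads confined to narrow intervals, measurement noise comparable to the potential drops, unobserved nodes, and flows that depend on more than a potential difference, as in the full AC equations. The best exponent in Theorem~\ref{thm:main} is also unknown, and the algorithm has not been tested numerically.

\appendix
\textbf{Proof of Lemma \ref{lem:small}}: Let $0\le\varphi\le1/(4R)$. By \eqref{eq:scale}, the condition $|f_{ab}|\le\varphi$ confines the drop $\pi_a-\pi_b$ to an interval of length at most $\iota=4R\varphi\le1$.

First let $b\ne0$. Consider two states that satisfy this condition, have the same loads outside $\{a,b\}$, and have $P_a'=P_a+v$ and $P_b'=P_b-v$ with $v>0$. Put $\Delta=\pi'-\pi$, so that $|\Delta_a-\Delta_b|\le\iota$. We apply Lemma~\ref{lem:max} with $S=\{a,b\}$.
\begin{itemize}
\item If $\max(\Delta_a,\Delta_b)\ge0$, then $\Delta_c\le\Delta_b+\iota$ at every node $c$. Each drop out of $b$ falls by at most $\iota$, so $v\le dR\sqrt\iota$.
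\item Otherwise $\Delta_c\ge\Delta_a-\iota$ at every node $c$. Each drop out of $a$ rises by at most $\iota$, and again $v\le dR\sqrt\iota$.
\end{itemize}
Thus, given the other loads, the event $|f_{ab}|\le\varphi$ restricts $D_a$ to an interval of length $dR\sqrt\iota$ on each line $D_a+D_b=\text{constant}$. Its area inside $(0,Y]^2$ is at most $2YdR\sqrt\iota$. For $\varphi=0$ the event is therefore null. In general, \eqref{eq:dens} and the second-moment bound give, for $Y\ge1$,
\begin{equation}
\Prob(|f_{ab}|\le\varphi)\le\frac{2R^2}{Y^2}+8\,\ell(Y+1)^2\,YdR\sqrt{4R\varphi}.
\label{eq:smallball}
\end{equation}

Now let $b=0$, and compare two states that satisfy the condition and have the same loads outside $a$. Then $|\Delta_a|\le\iota$, and by Lemma~\ref{lem:max} every $\Delta_c$ lies between $0$ and $\Delta_a$. Given the other loads, $D_a$ is thus restricted to an interval of length $dR\sqrt\iota$. The event is again null for $\varphi=0$, and \eqref{eq:smallball} follows from the one-load bound in \eqref{eq:dens}.

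Finally, choose a controlled $Y$ that makes the first term of \eqref{eq:smallball} at most $\epsilon/2$, and then a controlled $\varphi$ that does the same for the second. \hfill$\square$

\end{document}
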